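# The Greedy Guarantee Without Reading All the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Must an algorithm look at every data point to match the guarantee of greedy for monotone submodular maximization? We show that it need not, and determine how much it must look at. Greedy, run on a random sample that keeps each element with probability $p$, achieves a $\min\{p,1-1/e\}$ approximation in expectation to the optimum of the *full* dataset. This holds for every cardinality constraint $k$, and up to an arbitrarily small loss for a knapsack constraint. Discarding a $1/e$ fraction of the data unread therefore costs nothing in the worst case, and the whole tradeoff is optimal.

We then count function evaluations, using an algorithm that evaluates each of the $n$ elements at most once. For large $k$, it achieves $1-1/e-o(1)$ with $15n/16$ evaluations, fewer than lazy greedy spends on its first step. For every $\alpha\le 2-\sqrt2$, it achieves $\alpha-o(1)$ with $\alpha n$ evaluations, which is optimal among algorithms that examine one new element at a time.

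## 1 Introduction

A dataset that is too large to work with is often replaced by a small summary. Choosing the summary can itself be expensive, since every candidate has to be retrieved and scored. It is therefore useful to know how many candidates can be ignored altogether.

The quality of a summary is commonly modeled by a function $f:2^V\to\mathbb R_+$ on a ground set of size $n$. Write $\Delta(v|A)=f(A\cup\{v\})-f(A)$ for the marginal gain of $v$. We assume throughout that $f$ is *monotone* (all gains are non-negative) and *submodular* (gains do not increase as $A$ grows), and that $f(\emptyset)$ is known. Given $k\le n$, the goal is to approximate

$$\mathrm{OPT}=\max_{|A|\le k}f(A).\tag{1}$$

The greedy algorithm achieves the ratio $1-1/e$ (Nemhauser, Wolsey, and Fisher 1978). No better constant is possible with polynomially many evaluations (Nemhauser and Wolsey 1978; Vondrák 2013). Its accelerated form, Lazy-Greedy (Minoux 1978), begins by evaluating all $n$ elements.

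Mirzasoleiman et al. (2015) introduced Stochastic-Greedy, which uses $n\ln(1/\epsilon)$ evaluations. Their proof gives it the ratio $1-e^{-(1-\epsilon)}\ge 1-1/e-\epsilon$. In their experiments it sometimes came close to Lazy-Greedy without evaluating every element. Their theorem does not cover this behavior: with $n$ evaluations it gives about $0.469$, and it approaches $1-1/e$ only when almost every element is sampled. They also used a baseline, Sample-Greedy, which runs greedy on one random sample of rate $p$. The obvious bound for this baseline multiplies the two losses and gives $p(1-1/e)$.

This suggests a question. Can the optimal guarantee be obtained on *every* instance while a constant fraction of the data is never evaluated? Can it even be obtained with fewer than $n$ evaluations in total?

In this paper, we answer both parts affirmatively. Sample-Greedy suffers only the larger of its two losses. Its ratio is $\min\{p,1-1/e\}$, and no algorithm that makes polynomially many evaluations uses a $p$ fraction of the data better. A second algorithm, One-Look-Greedy, brings the total number of evaluations below $n$ when $k$ is large.

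## 2 Related Work

**Few Evaluations.** The ratio $1-1/e-\epsilon$ is achievable with $O(n\log(1/\epsilon))$ evaluations (Mirzasoleiman et al. 2015; Buchbinder, Feldman, and Schwartz 2015), and deterministically with $O(n/\epsilon)$ (Li et al. 2022). One evaluation per element gives a deterministic $1/4$ approximation (Kuhnle 2021; see also Balkanski et al. 2024). Peng and Rubinstein (2025) prove a lower bound that is linear up to logarithmic factors.

The result closest to our second algorithm is the secretary algorithm of Abdi et al. (2026). It achieves $1-1/e-O(\log k/\sqrt k)$ with at most $4n+1$ evaluations. Its analysis has the elements arrive at full rate, so that essentially all of them are evaluated.

**Subsampling.** Feldman, Harshaw, and Karbasi (2017) analyze greedy on a sample under extendible constraints. For a matroid, and hence for (1), they obtain the ratio $1/2$ from a sample of rate $1/2$. When elements have prices $c$ and there is no size limit, Harshaw et al. (2019) obtain expected profit at least $(1-1/e)f(O)-c(O)$ for every set $O$. They use $n$ evaluations of elements drawn with replacement, and so implicitly leave part of the data unread in that problem.

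**Our Approach.** For Sample-Greedy we defer the sampling decisions, as Feldman, Harshaw, and Karbasi do. To get past $1/2$, we use a potential that tracks the ratio of the remaining budget to the number of remaining optimal elements.

One-Look-Greedy uses a variant of the self-adjusting price of Abdi et al., together with their deletion coupling and their telescoping marginal gains. Related couplings appear in Agrawal, Shadravan, and Stein (2019) and Liu et al. (2021). Returning the last $k$ accepted elements follows Kuhnle (2021). What is new is that the elements are examined at a reduced, time-varying rate, and the proof that this loses nothing.

## 3 The Algorithms

We first minimize the number of elements read, and then the number of evaluations. An algorithm *reads* $v$ if it evaluates $f$ on a set containing $v$. The approximation guarantees are proved in the appendix.

### 3.1 Sampling Once

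The two losses of Sample-Greedy arise in different situations. Greedy falls short of the optimum when it prefers non-optimal elements. If such an element is missing from the sample, the usual analysis is unaffected. Sampling hurts only when the preferred element is optimal. In that case, whether or not the element is present, there is one optimal element fewer to compete with, and the remaining budget goes further.

> **Algorithm 1: Sample-Greedy**
>
> **Input:** $f$, $k$, and $p\in(0,1]$.
>
> 1. Put each element of $V$ in $R$ independently with probability $p$. Set $A\leftarrow\emptyset$.
> 2. While $|A|<k$ and $A\neq R$, add to $A$ the element $v\in R\setminus A$ that maximizes $\Delta(v|A)$, breaking ties by a fixed order.
> 3. Return $A$.

**Theorem 1.** *For all $n$, $k$ and $p$, Sample-Greedy satisfies*

$$\mathbf E f(A)\ge\min\{p,\,1-1/e\}\cdot\mathrm{OPT}.$$

*Under a knapsack constraint, for every $\epsilon\in(0,1)$, the ratio $\min\{p,1-1/e\}-\epsilon$ is achievable in time $n^{O(1/\epsilon)}$ by reading only $R$.*

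The term $1-1/e$ is optimal by the classical lower bound. For $k=o(n)$, so is the term $p$, even if the elements to be read are chosen adaptively.

**Proposition 2.** *An algorithm for (1) that reads at most $m$ elements in expectation on every input has ratio at most $(m+k)/n$.*

*Proof.* Let $f(A)=\mathbf 1[v\in A]$ for a uniformly random $v$. Until it reads $v$, the algorithm behaves as it does on the zero function. The run on the zero function reads or outputs $v$ with probability at most $(m+k)/n$. ∎

### 3.2 Sampling with One Evaluation per Element

Sample-Greedy may evaluate a sampled element $k$ times. To avoid this, we examine the sample in random order and compare each gain with a threshold. The threshold rises with each acceptance and decays with time, which paces the algorithm at about $k$ acceptances per unit time.

A *schedule* is a positive, piecewise continuous function $\sigma$ on $[0,1]$ such that $b(t)=\int_0^t\sigma$ satisfies $b(1)<1$. It specifies the rate at which the data is examined.

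> **Algorithm 2: One-Look-Greedy**
>
> **Input:** $f$, $k$, and a schedule $\sigma$.
>
> 1. Set $\eta\leftarrow k^{-1/3}$, $\kappa\leftarrow(1-\eta)k$, $\lambda\leftarrow0$, $A\leftarrow\emptyset$.
> 2. Give each $v$ an independent time $T_v$, which has density $\sigma$ on $[0,1]$ and equals $\infty$ with probability $1-b(1)$.
> 3. Let $t$ run from $0$ to $1$, while $\lambda$ decays according to $\lambda'=-\eta\kappa\lambda$.
> 4. At time $T_v$, evaluate $g=\Delta(v|A)$. If $g>\lambda$, *accept* $v$: add it to $A$ and set $\lambda\leftarrow(1+\eta)\lambda+\eta^2g$.
> 5. Return the last $k$ accepted elements, or all of them if there are fewer.

**Theorem 3.** *With a suitable schedule, One-Look-Greedy has each of the following guarantees in expectation.*

*(a) For any $0<\alpha\le2-\sqrt2$, it makes $\alpha n$ evaluations and has ratio $\alpha-O(k^{-1/3})$. The schedule is given by $b(t)=1-\sqrt{1-(2\alpha-\alpha^2)t}$.*

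*(b) It makes $15n/16$ evaluations and has ratio $1-1/e-O(k^{-1/3})$. The schedule is $\sigma=7/8$ on $[1/8,5/8]$ and $\sigma=1$ elsewhere.*

The number of evaluations is binomial and is known after line 2. We may return $\emptyset$ whenever it exceeds its mean by $n^{2/3}$. By Hoeffding's inequality, this gives a worst-case bound on the cost with the same guarantees.

Greedy and its lazy, stochastic and threshold variants all read at most one new element per evaluation. By Proposition 2, part (a) is asymptotically optimal among all algorithms with this property when $k\to\infty$ and $k=o(n)$. We do not claim this for algorithms that evaluate groups of unread elements.

The main difficulty in part (b) is that the threshold has to be learned and may collapse suddenly. When elements have prices and there is no size limit, the threshold is known in advance, and the saving is much larger.

**Theorem 4.** *Let each element have a price $c(v)\ge0$, and let $c(A)=\sum_{v\in A}c(v)$. Use the schedule $\sigma(t)=\max\{e^{-t},1/2\}$, accept $v$ at time $t$ if $\Delta(v|A)>e^{1-t}c(v)$, and return all accepted elements. This takes $(1-\frac12\ln2)n<0.654n$ evaluations in expectation, and for every $O\subseteq V$,*

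$$\mathbf E[f(A)-c(A)]\ge(1-1/e)f(O)-c(O).$$

## 4 Comparison of Guarantees

Our results concern the worst case, and we report no experiments. The table compares proved guarantees for (1) when $k\to\infty$ and $k=o(n)$, omitting lower-order terms.

| Method | Elements read | Evaluations | Ratio |
|---|---|---|---|
| Lazy-Greedy | $n$ | between $n$ and $nk$ | $1-1/e$ |
| Stochastic-Greedy | $(1-\epsilon)n$ | $n\ln(1/\epsilon)$ | $1-e^{-(1-\epsilon)}$ |
| Feldman, Harshaw, and Karbasi | $n/2$ | $O(nk)$ | $1/2$ |
| Kuhnle | $n$ | $n$ | $1/4$ |
| Abdi et al. | $n$ | at most $4n$ | $1-1/e$ |
| **Theorem 1** | $(1-1/e)n$ | $O(nk)$ | $1-1/e$ |
| **Theorem 3(a)** | $(2-\sqrt2)n$ | $(2-\sqrt2)n$ | $2-\sqrt2\approx0.586$ |
| **Theorem 3(b)** | $15n/16$ | $15n/16$ | $1-1/e$ |

## 5 Conclusion

For every $\alpha\le1-1/e$ and $k=o(n)$, an $\alpha$-approximation requires reading an $\alpha-o(1)$ fraction of the data, and greedy on a random sample attains this bound. For large $k$ and $\alpha\le2-\sqrt2$, one evaluation per element read is enough. The optimal ratio itself needs fewer than $n$ evaluations.

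We have not determined the exact number of single-element evaluations needed for the ratio $1-1/e-o(1)$. It lies between $(1-1/e)n$ and $15n/16$, and we have not optimized the upper bound. We also leave open whether the tradeoff of Theorem 1 is achievable under a matroid constraint.

## Appendix: Analysis

### A.1 Proof of Theorem 1

Let $\rho=1-1/e$ and $\phi(z)=1-e^{-\min\{z,1\}}$. For $t\ge0$ and $u>0$, let $G(t,u)=u\,\phi(t/u)$. As the perspective of a concave function, $G$ is jointly concave. It is non-decreasing and 1-Lipschitz in $t$.

**Lemma 5.** *Let $0\le x\le t$. Then*

*(a) $G(t,u)\le x+(1-x/u)\,G(t-x,u)$;*

*(b) if $x\le u/2$, then $G(t,u)\le\rho\,[x+G(t-x,u-x)]+(1-\rho)\,G(t,u-x)$.*

*Proof.* By homogeneity, let $u=1$. Part (a) follows from

$$1-\phi(t)\ge e^{-x}(1-\phi(t-x))\ge(1-x)(1-\phi(t-x)).$$

In (b), the right side is concave in $x$ and equals the left side at $x=0$. It therefore suffices to check $x=\min\{t,1/2\}$.

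If $t\le1/2$, then $G(t,1-t)\ge t-\frac{t^2}{2(1-t)}\ge t-t^2$, so the right side is at least $t-t^2/e$. The left side is at most $t-t^2/2+t^3/6\le t-5t^2/12$, and $5/12>1/e$.

If $t\ge1/2$, put $s=e^{1-\min\{t,1\}}\in[1,2]$. The left side is $\rho-(s-1)/e$, and the right side is $\rho-\rho(s^2-1)/(2e)$. The claim follows from $\rho(s+1)\le2$. ∎

We treat both constraints together by giving each element a cost $c(v)>0$. Consider the following process, whose state is a solution $A$, a set $W$ of candidates and a budget $t$. It selects the candidate $v$ with the largest density $\Delta(v|A)/c(v)$. If $c(v)>t$, it stops. Otherwise it removes $v$ from $W$ and only then reveals whether $v\in R$. If so, it adds $v$ to $A$ and subtracts $c(v)$ from $t$. It continues while candidates remain.

Greedy by density on $R\cap W$, stopped at the first element that does not fit, returns a superset of this process's solution. It is thus enough to analyze the process. Put $\beta=\min\{p,\rho\}/\rho$, so that $\beta\le1$ and $\beta\rho\le p$.

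**Lemma 6.** *Let $O\subseteq W$ have cost $u$, let $r=f(A\cup O)-f(A)$, and let $\gamma\ge0$ bound the gain of every candidate. The process increases $f(A)$ in expectation by at least $\beta\phi(t/u)\,r-2\gamma$, where the first term is $0$ if $O=\emptyset$. For unit costs and integer $t$, the term $2\gamma$ can be dropped.*

*Proof.* We use induction on $|W|$. The case $O=\emptyset$ is trivial. Otherwise, let the selected candidate $v$ have cost $x$ and gain $g$. By submodularity and the choice of $v$,

$$g\ge xr/u.\tag{2}$$

There are two boundary cases.

- If $x>t$, then $\phi(t/u)r\le tr/u\le g\le\gamma$, and the claim is trivial. With unit costs, this case means $t=0$.
- If $x\le t$, $v\in O$ and $x>u/2$, then $r\le2\gamma$, and the claim is again trivial. With unit costs, this case means $O=\{v\}$, and the expected gain is at least $pr\ge\beta\rho r$.

In the remaining cases the term $2\gamma$ passes through the induction unchanged, so we omit it.

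Suppose $v\notin O$. If $v\notin R$, the induction hypothesis gives the claim directly. If $v\in R$, the new value of $r$ is at least $r-g$, so the expected total gain is at least

$$g+\beta\phi\Big(\frac{t-x}{u}\Big)(r-g).$$

This expression is non-decreasing in $g$. Substituting (2) and using Lemma 5(a), it is at least $\frac{\beta r}{u}G(t,u)=\beta\phi(t/u)r$.

Suppose $v\in O$. We apply the hypothesis to $O\setminus\{v\}$, whose residual value is at least $r-g$ in either outcome. With $G_0=G(t,u-x)$ and $G_1=G(t-x,u-x)$, the expected gain is at least

$$pg+\beta\,\frac{pG_1+(1-p)G_0}{u-x}\,(r-g).$$

The fraction is at most $\rho$ and $\beta\rho\le p$, so this too is non-decreasing in $g$. By (2), it is at least

$$\frac ru\Big[\beta G_0+p\big(x-\beta(G_0-G_1)\big)\Big]\ \ge\ \frac{\beta r}{u}\Big[G_0+\rho\,(x-G_0+G_1)\Big]\ \ge\ \frac{\beta r}{u}G(t,u).$$

The first inequality uses $0\le G_0-G_1\le x$, and the second is Lemma 5(b). ∎

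For the cardinality constraint, take $A=\emptyset$, $W=V$, $t=k$ and an optimal $O$. Lemma 6 gives

$$\mathbf Ef(A)\ge f(\emptyset)+\beta\rho\,(\mathrm{OPT}-f(\emptyset))\ge\min\{p,\rho\}\,\mathrm{OPT}.$$

For a knapsack constraint we add partial enumeration, as in Sviridenko (2004). Try every feasible $B\subseteq R$ with $|B|\le2/\epsilon$ and every cutoff $\gamma$; at most $n+1$ cutoffs behave differently. Extend $B$ greedily by density, using only the elements $v\in R\setminus B$ with $\Delta(v|B)\le\gamma$. Return the best set found.

For the analysis, let $\gamma=\epsilon\,\mathrm{OPT}/2$, and start with $B=\emptyset$ and an optimal $O$. While some $o\in O$ has $g=\Delta(o|B)>\gamma$, remove it from $O$, reveal whether it is in $R$, and if so add it to $B$. Each step changes

$$f(B)+\beta\rho\,\big(f(B\cup O)-f(B)\big)$$

by at least $(p-\beta\rho)g\ge0$ in expectation. Hence this quantity ends with expectation at least $\beta\rho\,\mathrm{OPT}$. At the end, $|B|\le2/\epsilon$ and the remaining budget is at least $c(O)$. Lemma 6, applied with $A=B$ and with $W$ the set of unrevealed elements of gain at most $\gamma$, finishes the proof. ∎

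### A.2 Tools for One-Look-Greedy

Let $A_t$ be the set accepted strictly before time $t$. Write $F(t)=f(A_t)$, $N(t)=|A_t|$ and $P_v(t)=\mathbf 1[v\in A_t]$, and let $\lambda(t)$ be the threshold just before time $t$. Integrals without limits are over $[0,1]$. Define

$$I_v(t)=\mathbf 1[\Delta(v|A_t)>\lambda(t)],\qquad y_v(t)=\int_0^t\sigma I_v,\qquad h_v=\frac{\sigma I_v}{1-y_v}.$$

We use the filtration generated by the accepted elements and their times. Rejections are not recorded. Let $\mathbf E_v$ denote expectation conditioned on $T_v=\infty$. The next lemma is the deletion coupling, stated for a general schedule.

**Lemma 7.** *For every bounded predictable process $Y$,*

$$\mathbf E\big[Y(t)(1-P_v(t))\big]=\mathbf E_v\big[Y(t)(1-y_v(t))\big],$$

$$\mathbf E\int Y\,dP_v=\mathbf E_v\int Y\sigma I_v\,dt=\mathbf E\int Yh_v\,dt.$$

*Proof.* Fix the times of the other elements. Until $v$ is accepted, the run agrees with the run in which $T_v=\infty$. Moreover, $v$ is accepted exactly when $T_v\le1$ and $I_v(T_v)=1$ in the latter run. Integrating over $T_v$ gives the first two equalities. The last follows by applying the first to $Yh_v$, since $h_v=0$ once $v$ is accepted. ∎

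Thus $dP_v-h_v\,dt$ is a martingale increment. Almost surely no two elements are accepted simultaneously, so for bounded predictable $Y_v$,

$$\mathbf E\Big(\sum_v\int Y_v\,(dP_v-h_v\,dt)\Big)^2=\mathbf E\sum_v\int Y_v^2\,dP_v.\tag{3}$$

For Theorem 3 we may assume that $k\ge8$, $f(\emptyset)=0$ and $\mathrm{OPT}=1$. Fix an ordered optimal set $O$ of size exactly $k$, and let $O_{<o}$ be the set of elements preceding $o$. Sums over $o$ range over $O$ unless stated otherwise. Define

$$w_o(t)=\Delta(o\,|\,A_t\cup O_{<o}),\qquad z_o=(w_o-\lambda)^+.$$

Each $w_o$ is non-increasing, is at most $\Delta(o|A_t)$, and vanishes once $o$ is accepted. In particular, $z_o>0$ implies $I_o=1$. By telescoping,

$$\sum_ow_o(t)=f(A_t\cup O)-F(t)\ge f(O)-F(t).\tag{4}$$

Whenever $I_o=0$ we have $w_o\le\lambda$. Since $w_o$ is non-increasing, it follows that

$$\big(b(s)-y_o(s)\big)\,w_o(t)\le\int_0^s\sigma\lambda\qquad(s\le t).\tag{5}$$

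Every accepted element gains more than $\lambda$, and an accepted $o$ gains at least $w_o$. We can therefore write

$$dF=\lambda\,dN+\sum_oz_o\,dP_o+dX,\qquad dX\ge0.\tag{6}$$

Finally, the update rule for the threshold can be rearranged as

$$\lambda\,dN=\kappa\lambda\,dt+d\lambda/\eta-\eta\,dF.\tag{7}$$

**Lemma 8.** *On every run, the output has value at least $F(1)-O(\eta)$, and $\int\lambda\,dt=O(1/k)$. If $\omega$ is smooth and increasing, with $\omega(0)=1$ and $\omega'=O(1)$, then*

$$\omega(1)\,\mathbf EF(1)\ge\omega(1)-1-O(\eta)+\mathbf E\int\omega\,dX+\sum_o\mathbf E\int\big(\omega\lambda+\omega h_oz_o-\omega'w_o\big)\,dt.\tag{8}$$

*Proof.* Every gain is at most $1$, so $\lambda\le3$ throughout. Consider an accepted element of gain $g$ that is followed by at least $k$ further acceptances. Its contribution to the final threshold is at least

$$\eta^2g\,(1+\eta)^ke^{-\eta\kappa}\ge\eta^2g\,e^{1/(2\eta)},$$

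where we used $\ln(1+\eta)\ge\eta-\eta^2/2$ and $k=\eta^{-3}$. The elements dropped in line 5 therefore have total gain at most $3\eta^{-2}e^{-1/(2\eta)}=O(\eta)$. By submodularity, the output has value at least $F(1)-O(\eta)$. In particular, $F(1)=O(1)$.

Since $\lambda\,dN\le dF$, integrating (7) gives $\kappa\int\lambda\,dt\le(1+\eta)F(1)$. This proves the second claim. Multiplying (7) by $\omega$ and integrating by parts gives

$$\int\omega\lambda\,dN\ge\kappa\int\omega\lambda\,dt-\frac1\eta\int\omega'\lambda\,dt-\eta\int\omega\,dF\ge k\int\omega\lambda\,dt-O(\eta).$$

Now substitute (4) and (6) into $\omega(1)F(1)=\int\omega\,dF+\int\omega'F\,dt$, use this bound, and apply Lemma 7. ∎

### A.3 Proof of Theorem 3(a)

Here $b(1)=\alpha$. Take $\omega=1/(1-b)$, so that $\omega'=\sigma\omega^2$ and $\sigma=(\alpha-\alpha^2/2)\,\omega$. Since $1-1/\omega(1)=\alpha$, it suffices to show that the sum in (8) is at least $-O(\eta)$.

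Let $\Lambda=\int\omega\lambda\,dt=O(1/k)$, and let $U$ count the elements $o$ with $T_o=\infty$. Since $U$ is binomial with mean $(1-\alpha)k$,

$$\sum_o\mathbf E_o\Lambda=\frac{\mathbf E[U\Lambda]}{1-\alpha}=k\,\mathbf E\Lambda+O(k^{-1/2}).$$

By Lemma 7, the sum in (8) is therefore within $O(\eta)$ of

$$\sum_o\mathbf E_o\int\big(\omega\lambda+\omega\sigma z_o-\omega'(1-y_o)w_o\big)\,dt.$$

Put $J(t)=\int_0^t\sigma\lambda$. By (5), $\omega'(1-y_o)w_o\le\sigma\omega w_o+\omega'J$. Together with $z_o\ge w_o-\lambda$, this shows that the integrand is at least $\omega\lambda-(\omega J)'$. Each integral is thus at least

$$\int\lambda\,\big(\omega-\omega(1)\sigma\big)\,dt=\Big(1-\frac{\alpha-\alpha^2/2}{1-\alpha}\Big)\Lambda,$$

which is non-negative for $\alpha\le2-\sqrt2$. ∎

### A.4 Proof of Theorem 3(b)

Put $q=1/8$ and $\tau=5/8$, so that $\sigma=1-q$ on $[q,\tau]$. Take $\omega=e^t$ and let $H=\sum_o(\lambda-w_o)^+$. Then

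$$\sum_o(\lambda+h_oz_o-w_o)=H+\sum_o(h_o-1)z_o.$$

Define the *surplus* and the *deficit* by

$$S(t)=\int_0^te^s\Big[dX+\Big(H+\sum_o(h_o-1)^+z_o\Big)ds\Big],\qquad D=\int e^t\sum_o(1-h_o)^+z_o\,dt.$$

By Lemma 8, it suffices to prove $\mathbf ED\le\mathbf ES(1)+O(\eta)$.

A deficit arises only while optimal elements are above the threshold, and then some of them are accepted. We show that this creates a surplus after time $\tau$, however the threshold behaves. Write $S_1=S(\tau)$ and $S_2=S(1)-S(\tau)$. We use $\lesssim$ for an inequality that holds on every run up to an additive error that does not depend on time and has expected absolute value $O(\eta)$.

**Step 1: bounding the deficit.** If $z_o>0$, then $1-h_o=(1-\sigma-y_o)/(1-y_o)$. The positive part of this quantity is zero outside $[q,\tau]$, and equals $h_o(q-y_o)^+/(1-q)$ inside.

Let $L=\int_0^q\lambda\,dt$ and $d_o=q-y_o(q)\ge0$. By (5), $d_ow_o(t)\le L$ for $t\ge q$. Define

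$$\psi=\frac1k\sum_{o:\,d_o>0}\int_q^\tau\frac{(q-y_o)^+}{d_o}\,h_o\,dt.$$

Elements with $d_o=0$ contribute nothing to $D$, and $z_o\le w_o$. Hence

$$D\le\frac{e^\tau}{1-q}\,\psi kL\le2.14\,\psi kL.\tag{9}$$

Since $h_o\,dt=dy_o/(1-y_o)$, each integral in the definition of $\psi$ is at most $\frac{d_o}{2(1-q)}$. Therefore $\psi\le1/14$.

Also, $k\psi\le\sum_o\int_0^\tau h_o\,dt$. By (3), this is at most $|A_\tau\cap O|+\xi$ for some $\xi\ge0$ with $\mathbf E\xi\le\sqrt k$. Every accepted optimal element contributes $\lambda$ to $H$, so

$$k\psi\lambda\le H+\xi\lambda\qquad(t\ge\tau).\tag{10}$$

**Step 2: a potential that cannot fall without creating surplus.** Let $O'=\{o:w_o(0)\le\eta^2\}$. Since $\sum_ow_o(0)=1$, we have $|O'|\ge k-\eta^{-2}=\kappa$. Put $r=\sum_{o\in O'}w_o$ and $z=\sum_{o\in O'}z_o$. Summing the identity $w_o=\lambda+z_o-(\lambda-w_o)^+$ over $O'$ gives

$$\kappa\lambda+z-H\le r\le k\lambda+z.\tag{11}$$

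By the equality in (4), an acceptance of gain $g$ lowers $\sum_ow_o$ by at most $g$. If the accepted element is some $o\in O\setminus O'$, then at least $z_o$ of this decrease lies outside $r$. So (6) gives

$$-dr\le\lambda\,dN+dX+\sum_{o\in O'}z_o\,dP_o.$$

Define $\Phi(t)=e^t(r+\lambda/\eta)$. Using (7) and the left half of (11),

$$-d\Phi\le e^t\Big[H\,dt+dX+\sum_{o\in O'}z_o\,(dP_o-dt)\Big]\le dS+dM,$$

where $M(t)=\sum_{o\in O'}\int_0^te^sz_o\,(dP_o-h_o\,ds)$. By (3),

$$\mathbf EM(1)^2\le e^2\sum_{o\in O'}w_o(0)^2\le e^2\eta^2.$$

Doob's inequality gives $\mathbf E\sup_t|M(t)|=O(\eta)$. Consequently,

$$\Phi(s)\lesssim\Phi(t)+S(t)-S(s)\qquad(s\le t).\tag{12}$$

**Step 3: before time $\tau$.** By (11), $\kappa\lambda\le\Phi+H$. Integrate over $[0,q]$, apply (12), and note that $(k-\kappa)L=O(\eta)$. This gives

$$kL\lesssim q\,(\Phi(\tau)+S_1)+S_1.$$

Together with (9) and $\psi\le1/14$, we obtain

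$$D\lesssim0.27\,\psi\,\Phi(\tau)+S_1.\tag{13}$$

**Step 4: after time $\tau$.** Here $\sigma=1$, so $z_o>0$ implies both $h_o-1\ge y_o$ and $y_o'=1$. By (10) and the right half of (11),

$$\psi r\le H+\xi\lambda+\sum_o(h_o-1)^+z_o+\sum_{o\in O'}(\psi-y_o)^+z_o.$$

Changing variables to $y_o$ shows that $\int_\tau^1(\psi-y_o)^+z_o\,dt\le w_o(\tau)\psi^2/2$. Now multiply the last display by $e^t$ and integrate over $[\tau,1]$. Since $\int\lambda\,dt=O(1/k)$, the terms $\xi\lambda$ and $\lambda/\eta$ contribute only $O(\eta)$ in expectation. Thus

$$\psi\int_\tau^1\Phi\,dt\lesssim S_2+\frac e2\psi^2r(\tau)\le S_2+\frac{e^{3/8}}{28}\,\psi\,\Phi(\tau).$$

On the other hand, (12) gives $\frac38(\Phi(\tau)-S_2)\lesssim\int_\tau^1\Phi\,dt$. As $e^{3/8}/28<0.052$, combining the two bounds yields

$$0.323\,\psi\,\Phi(\tau)\lesssim\Big(1+\frac3{112}\Big)S_2,$$

and so $\psi\,\Phi(\tau)\lesssim3.2\,S_2$. Since $0.27\cdot3.2<1$, inequality (13) gives $D\lesssim S_1+S_2=S(1)$, as required. ∎

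### A.5 Proof of Theorem 4

The schedule has $b(1)=1-\frac12\ln2$. Each element now has its own threshold $\lambda_v(t)=e^{1-t}c(v)$. Define $I_o$, $y_o$, $w_o$ and $z_o$ as before, using these thresholds and the given set $O$. Lemma 7 and (4) still hold.

As in (6), we have $\int e^t\,dF\ge e\,c(A)+\sum_o\int e^tz_o\,dP_o$. Also, $\int e^t\lambda_o\,dt=e\,c(o)$. Substituting these facts and (4) into $eF(1)\ge\int e^t(dF+F\,dt)$, and applying Lemma 7, gives

$$e\,\mathbf E[f(A)-c(A)]\ge(e-1)f(O)-e\,c(O)+\sum_o\mathbf E_o\int e^t\big(\lambda_o+\sigma z_o-(1-y_o)w_o\big)\,dt.$$

We show that the expression in parentheses is non-negative at every time $t$. This is clear if $w_o\le\lambda_o$. Otherwise, write $\lambda_o(t)=e^{-a}w_o(t)$ with $a\in(0,\infty]$. The expression then equals

$$w_o\big(y_o-(1-\sigma)(1-e^{-a})\big).$$

Since $w_o$ is non-increasing and $\lambda_o$ decays at rate one, $I_o=1$ throughout $(\max\{t-a,0\},\,t]$.

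- If $a\le t$, then $y_o(t)\ge a/2\ge(1-\sigma(t))(1-e^{-a})$, because $\sigma\ge1/2$.
- If $a>t$, then $y_o(t)=b(t)\ge1-e^{-t}\ge1-\sigma(t)$.

In both cases the expression is non-negative. ∎
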